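# Under Small Set Expansion, box packing with perfect conflict graphs has approximation threshold $(1+o(1))\cdot(1.691\ldots)^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider packing $d$-dimensional boxes into a minimum number of unit cubes, without rotations, when a perfect graph specifies pairs of boxes that may not share a cube. The dimension $d\ge2$ is fixed. Our algorithms are unconditional, and our lower bounds assume the Small Set Expansion Hypothesis and $P\ne NP$.

We define a geometric constant $H_d$ and show that the best polynomial time approximation ratio lies between $H_d+d$ and $H_d+O(d^2\log d)$. It therefore equals $(1+o(1))T^d$ as $d$ grows, where $T=1.691\ldots$ is the harmonic constant of bin packing. If every box has a side of length at most $\delta$, the best ratio tends to exactly $H_d+d$ as $\delta\to0$, in every dimension. In the plane this limit is 4, and for unrestricted rectangles the best ratio is between 4 and $4+\ln 2$. All bounds hold for both the absolute and the asymptotic ratio.

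## 1 Introduction

Packing with conflicts combines bin packing with graph coloring. The standard approach is to color the conflict graph and pack each color class separately, often after a preprocessing phase for the large items. This loses in two ways. Items that would fit well together may get different colors, and each color may leave some bins almost empty. We show that for boxes, under a standard hypothesis, no efficient algorithm can avoid either loss.

An input consists of a set $V$ of boxes and a conflict graph $G=(V,E)$. A box is a rational vector $s=(s_1,\dots,s_d)\in(0,1]^d$, where $d\geq 2$ is a constant. A bin is the cube $[0,1]^d$. A set of boxes *fits* if the boxes can be translated into a bin so that their interiors are disjoint. We must partition $V$ into as few independent sets as possible, each of which fits. The minimum is denoted by OPT. A box is *$\delta$-skewed* if one of its sides is at most $\delta$, and an input is $\delta$-skewed if all its boxes are.

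The absolute approximation ratio of an algorithm is the supremum of its cost divided by OPT. The asymptotic ratio is the corresponding limit superior as $\mathrm{OPT}\to\infty$. We prove upper bounds on the former and lower bounds on the latter, so each bound applies to both.

**Packing with conflicts.** General graphs are hard to color, so research has concentrated on classes such as perfect graphs, which can be colored optimally in polynomial time [11]. In one dimension, Jansen and Öhring [14] obtained the ratio 2.7 for perfect graphs. Later papers give 2.5 [8] and 2.445 [6]. Our starting point is the work of Epstein, Levin and van Stee [9] on squares. They proved the ratios $2+\varepsilon$ for bipartite graphs and 3.2744 for perfect graphs, and asked what happens for the asymptotic ratio. Their lower bound of 2 comes from the hardness of deciding whether a set of squares fits [17], and does not use the graph. We know of no larger published lower bound for rectangles with perfect conflict graphs.

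**Box packing without conflicts.** Let $t_1=1$ and $t_{r+1}=t_r(t_r+1)$. The harmonic constant [16] is $T=\sum_r1/t_r=1.691\ldots$. Caprara [4] obtained the asymptotic ratio $T^{d-1}$ for boxes. Harmonic algorithms have additive terms such as $k^d$, where $k$ is the number of size classes [23], and coloring first would incur this term once per color. Sufficiently skewed rectangles can be packed with asymptotic ratio $1+\varepsilon$ [15]. Ray and Sandeep [22] proved hardness that grows with $d$ when $d$ is part of the input.

**Hardness from expansion.** The Small Set Expansion Hypothesis (SSEH) [20] says that for every $\alpha>0$ there is $\beta>0$ for which the following is NP-hard. Given a regular graph, distinguish the case where some set containing a $\beta$ fraction of the vertices has edge expansion at most $\alpha$ from the case where all such sets have expansion at least $1-\alpha$. It implies strong hardness for bicliques [18], which has been applied to knapsack with bipartite conflicts [7].

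We need a version with many layers. Layered graphs were used for scheduling by Svensson [25] and by Bazzi and Norouzi-Fard [2], who formulated a hypothesis about them. Jansen and Ohnesorge [13] recently proved a relaxed form of that hypothesis.

**Our results.** Let $h(x)=1/\lfloor1/x\rfloor$. For a box $s$ define
$$w_i(s)=s_i\prod_{j\ne i}h(s_j),\qquad w(s)=\max_i w_i(s).$$
If $s$ is cut into very thin slices along axis $i$, then $w_i(s)$ is the share of a bin that the slices consume when they are packed only with copies of themselves. The weight of a set is the sum of the weights of its boxes. Let
$$H_d=\sup\{w(B): B\text{ is a finite multiset of boxes that fits}\}.$$
Section 2 shows that $H_2=2$ and $H_d=(1-o(1))T^d$.

**Theorem 1** *Fix $d\ge2$ and $\varepsilon>0$. For perfect conflict graphs there are polynomial time algorithms with the following absolute ratios.*

*(a) $H_d+d+\varepsilon$ on $\delta$-skewed inputs, for some $\delta=\delta(d,\varepsilon)>0$.*

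*(b) $H_d+O(d^2\log d)$ on all inputs.*

*(c) $4+\ln2+\varepsilon$ on all inputs, if $d=2$.*

**Theorem 2** *Assume SSEH. For all $d\ge2$ and $\varepsilon,\delta>0$, it is NP-hard to achieve the asymptotic ratio $H_d+d-\varepsilon$, even for $\delta$-skewed inputs whose conflict graph is a comparability graph.*

Comparability graphs are perfect. Let $\rho_d$ be the infimum of the ratios of polynomial time algorithms for perfect conflict graphs, and let $\rho_d(\delta)$ be the same infimum for $\delta$-skewed inputs.

**Corollary 1** *Assume SSEH and $P\ne NP$. Then*
$$\lim_{d\to\infty}\frac{\rho_d}{T^d}=1,\qquad \lim_{\delta\to0}\rho_d(\delta)=H_d+d\ \text{ for every }d\ge2,\qquad 4\le\rho_2\le4+\ln2.$$

Under these assumptions, rectangles with conflicts are strictly harder than squares with conflicts. Moreover, the threshold 4 arises from combining two easy problems: coloring a perfect graph, and packing skewed rectangles with asymptotic ratio close to 1.

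The terms $H_d$ and $d$ correspond to the two losses described above. For the first, we place boxes of different shapes in different layers of a partial order, so that it is hard to find a bin that mixes shapes. For the second, we encode hypergraph coloring in slabs of negligible volume. We make the two costs add up by alternating the two kinds of layers, as in [25, 2].

SSEH is used only for Lemma 6, the statement about layered graphs, which we prove in Appendix A. The ideas of relaxing the ordering condition of [2] and of starting from a cut problem are due to [13]. We expect that [13, Lemma 15] can replace Lemma 6, which would remove SSEH from all our results. We have not verified that the two statements match, so we keep the hypothesis.

## 2 The weight function

We use the following known bound ([4]; see [23, Theorem 2], with the number of size classes tending to infinity). If $B$ fits, then
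$$\sum_{s\in B}\prod_{j=1}^d h(s_j)\le T^d. \tag{1}$$

**Lemma 1** *We have $H_2=2$ and $T^{d-1}\le H_d\le T^d$. Moreover, $H_d/T^d\to1$ as $d\to\infty$.*

**Proof** Since $x\le h(x)$, inequality (1) gives $H_d\le T^d$. Since $h(x)\le2x$, the weight of a rectangle is at most twice its area, so $H_2\le2$. Two rectangles $(\frac12+\gamma,\frac12-\gamma)$ and two rectangles $(\frac12-\gamma,\frac12+\gamma)$ fit as a pinwheel. Each has weight at least $\frac12-\gamma$, so $H_2=2$.

Let $A_p=\sum_{r\le p}1/t_r$, with $A_0=0$. Telescoping gives $\sum_{r<p}1/(t_r+1)=1-1/t_p$. For small $\gamma>0$, let $\Pi_p$ be the partition of $[0,1]$ into intervals of lengths $1/(t_r+1)+\gamma$, for $r<p$, and one *remainder* interval. Give the $r$th interval the value $1/t_r$, which is $h$ of its length. Give the remainder its length as its value. The total value tends to $A_p$ as $\gamma\to0$.

Let $c\le d$. Cut the bin into a grid, using $\Pi_p$ on the first $c$ axes and $\Pi_{p'}$ on the others. If a cell uses the remainder on some axis $i\le c$, then its weight $w_i$ is at least the product of the values of its sides. Sum over these cells, and let $\gamma\to0$ and then $p'\to\infty$. We get
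$$H_d\ge(A_p^c-A_{p-1}^c)\,T^{d-c}.$$

The choice $p=c=1$ gives $H_d\ge T^{d-1}$. For the limit, take $c=\lceil t_p^{3/2}\rceil$. We have $T-A_p\le2/t_p^2$ and $T-A_{p-1}\ge1/t_p$. Hence for all $d\ge c$,
$$\frac{H_d}{T^d}\ge1-\frac{2c}{t_p^2}-\Bigl(1-\frac1{2t_p}\Bigr)^c.$$
The right hand side tends to 1 as $p\to\infty$. □

## 3 Algorithms for perfect graphs

In this section we prove Theorem 1. Perfectness is used only to compute a coloring with $\chi(G)\le\mathrm{OPT}$ colors.

### 3.1 Independent sets of skewed boxes

We need a packing whose additive term is essentially $d$. We round sides in the manner of the harmonic algorithm of [10], and then let boxes of different shapes share bins.

Fix an integer $k\ge2$. Let $\mathcal N$ be the set of positive integers whose odd part is less than $2k$. This set contains $1,\dots,2k$ and is closed under taking divisors. It also satisfies
$$\sum_{n\in\mathcal N}\frac1n\le\sigma:=2(1+\ln k).$$
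Let $K$ be the least power of two that is at least $4k^3\sigma^{d-1}$. For $x\in(0,1]$, let $n(x)$ be the largest member of $\mathcal N$ that is at most $1/x$.

**Algorithm Merge.** The input is a set of $(1/K)$-skewed boxes. Assign each box to an axis $i$ with $s_i\le1/K$, and do the following for each $i$.

1. Round every side $s_j$ up to $1/n_j$, where $n_j=n(s_j)$. Call $(n_1,\dots,n_d)$ the *shape* of the box. Note that $n_i\ge K$.
2. While some box has $n_j>1$ for an axis $j\ne i$, choose such a shape of least volume, such an axis $j$, and a prime $p$ dividing $n_j$. Add fewer than $p$ empty boxes of this shape, so that the number of boxes of the shape is divisible by $p$. Glue them along axis $j$ in groups of $p$. Treat each group as one box, with $n_j$ replaced by $n_j/p$.
3. All sides other than the $i$th now equal 1. Stack the boxes along axis $i$, opening a new bin whenever the next box does not fit.

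**Lemma 2** *Merge runs in polynomial time and packs a set $S$ of $(1/K)$-skewed boxes into at most $(1+1/k)^{d+1}(w(S)+d)$ bins.*

**Proof** A round of Step 2 does not increase the number of boxes, and each original box takes part in at most $\sum_j\log_2n_j$ rounds. Thus the running time is polynomial.

If $x>1/k$, then $1/n(x)=h(x)$. Otherwise choose an integer $a\ge0$ with $k\le1/(2^ax)<2k$. The number $2^a\lfloor1/(2^ax)\rfloor$ belongs to $\mathcal N$, so $1/n(x)\le(1+1/k)x$. Therefore a box assigned to axis $i$ has rounded volume at most $(1+1/k)^dw_i(s)$.

Gluing increases volume, so Step 2 handles each shape at most once. Each of the $k$ odd parts contributes at most $2/K$ to the sum of $1/n$ over $n\in\mathcal N$ with $n\ge K$. Since $p\le 2k$, the empty boxes added for axis $i$ have total volume at most
$$2k\cdot\sigma^{d-1}\cdot\frac{2k}K\le\frac1k.$$

In Step 3, every bin except the last one for each axis receives volume more than $1-1/K\ge(1+1/k)^{-1}$. The number of bins is thus at most
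$$d+\Bigl(1+\frac1k\Bigr)\Bigl(\bigl(1+\tfrac1k\bigr)^dw(S)+\frac dk\Bigr)\le\Bigl(1+\frac1k\Bigr)^{d+1}(w(S)+d).\qquad\square$$

### 3.2 The general algorithm

Call a box *large* if all its sides exceed $1/K$. A bin holds at most $K^d$ large boxes.

We can test in polynomial time whether a constant number of boxes fits. Indeed, once the boxes are pushed towards the origin, every coordinate is a sum of side lengths, and there are only constantly many placements to try. So we can list all independent sets of large boxes that fit.

**Algorithm Cover and Color.**

1. While large boxes remain, take a maximum cardinality independent set of them that fits, and pack it in a new bin.
2. Color $G$ optimally, and apply Merge to the remaining boxes of each color.

**Proof of Theorem 1(a) and (b)** Step 1 is the greedy set cover algorithm with sets of size at most $K^d$. It uses at most $(1+d\ln K)\,\mathrm{OPT}$ bins [5].

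We have $w(V)\le H_d\,\mathrm{OPT}$ and $\chi(G)\le\mathrm{OPT}$. By Lemma 2, Step 2 uses at most $(1+1/k)^{d+1}(H_d+d)\,\mathrm{OPT}$ bins.

For (a), take $k$ large and $\delta=1/K$, so that Step 1 is empty. For (b), take $k=4^d$. Since $H_d+d\le2^{d+1}$, Step 2 contributes $H_d+d+O(1)$ to the ratio. Also $\sigma=O(d)$, so $\ln K=O(d\log d)$. □

### 3.3 Rectangles

For $d=2$ we use Steinberg's theorem [24]. It states that rectangles of maximum width $a\le1$, maximum height $b\le1$ and total area $A$ can be packed into one bin in polynomial time if $2A\le1-(2a-1)_+(2b-1)_+$. In particular, area at most $1/2$ suffices if all widths, or all heights, are at most $1/2$.

Let the *size* $x$ of a rectangle be twice its area. Define its *value* by $u=x/(1-x)$ if $x<1/2$, and $u=1$ otherwise. In both cases $u\le2x$.

**Lemma 3** *Any set $S$ of rectangles can be packed into at most $u(S)+2$ bins in polynomial time.*

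**Proof** Give each rectangle of size at least $1/2$ its own bin. Split the others into two groups: those of height at most $1/2$, and the rest, which have width at most $1/2$.

Process each group in order of nonincreasing size, and open a new bin whenever the total size would exceed 1. Every bin is feasible by Steinberg's theorem. Suppose a bin is closed by a rectangle of size $y$. Its contents have total size more than $1-y$, and each of them has size at least $y$. Their value therefore exceeds $(1-y)/(1-y)=1$. Only the last bin of each group is not closed in this way. □

**Proof of Theorem 1(c)** Fix a small $\delta>0$. In this proof, a rectangle is large if its size exceeds $\delta$. The algorithm follows the pattern of [1], with a greedy first phase.

1. While some independent set of unpacked large rectangles fits and has value more than 1, pack such a set of maximum value in a new bin.
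2. Color $G$ optimally, and apply Lemma 3 to the remaining rectangles of each color.

Charge a rectangle of value $u$ the amount $u/u(C)$ if Step 1 packs it in a set $C$, and the amount $u$ otherwise. The number of bins is at most the total charge plus $2\chi(G)$.

Consider one bin of an optimal solution, and let $z\le2$ be the total size of its large rectangles. Order these rectangles by the time at which they are packed, breaking ties arbitrarily. Let $u_i$ be the value of the $i$th, and let $F_i=\sum_{j\ge i}u_j$. If Step 1 packs the $i$th rectangle in $C$, then $u(C)\ge\max\{1,F_i\}$, because this rectangle and all later ones were available. Otherwise $F_i\le1$, because Step 1 has stopped.

In both cases the charge is at most $u_i/\max\{1,F_i\}$. Since $F_1\le2z$, these charges sum to at most
$$\int_0^{2z}\frac{dt}{\max\{1,t\}}\le z+\int_0^2\Bigl(\frac1{\max\{1,t\}}-\frac12\Bigr)dt=z+\ln2.$$
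The other rectangles of the bin are charged at most $(2-z)/(1-\delta)$ in total. The ratio is therefore at most $2/(1-\delta)+\ln2+2$. □

## 4 The lower bound

In this section we prove Theorem 2. Section 4.1 constructs the gadget responsible for the term $d$. Section 4.2 describes the layered graphs, and Section 4.3 combines the two.

### 4.1 Slabs

A *slab* has a label $\ell\in\{1,\dots,\Lambda\}$ and an axis $i$. A set of slabs is *consistent* if no label occurs in it with two different axes.

**Lemma 4** *Fix a rational $\gamma\in(0,1/2]$. Given $n$ slabs with $\Lambda\le n$ labels, we can assign them sides in polynomial time so that:*

*(a) every slab is $\gamma$-skewed;*

*(b) every set of slabs that fits is consistent;*

*(c) every consistent set fits together with a cube of side $1-\gamma$.*

**Proof** For $1\le\ell\le\Lambda+1$, let
$$\theta_\ell=\gamma(n+1)^{\ell-\Lambda-1},\qquad c_\ell=1+\theta_1-\theta_\ell.$$
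These numbers have polynomial length. A slab with label $\ell$ and axis $i$ gets side $\theta_\ell\le\gamma$ on axis $i$, and side $c_\ell$ on all other axes.

Consider two slabs with the same label and different axes. On each axis, their sides add up to $c_\ell+\theta_\ell>1$ or to $2c_\ell>1$. They cannot share a bin, which proves (b).

For (c), note that $c_1=1$ and $c_\ell-c_{\ell+1}=n\theta_\ell$. If label $\ell$ occurs with axis $i$, stack its slabs in the part of $[0,c_\ell]^d$ where the $i$th coordinate is at least $c_{\ell+1}$. These regions have disjoint interiors. They leave the cube $[0,c_{\Lambda+1}]^d$ free, and $c_{\Lambda+1}>1-\gamma$. □

We use a theorem of Guruswami and Lee [12]. For all integers $Q,d,c\ge2$, it is NP-hard to distinguish the following two cases for a $dQ$-uniform hypergraph.

- Some coloring with $d$ colors uses every color at least $Q-1$ times in every hyperedge.
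- Every coloring with $c$ colors has a monochromatic hyperedge.

**Lemma 5** *Fix $Q\ge2$ and let $m=d(Q+d-1)$. From a 3-SAT formula we can construct in polynomial time a set of slabs, with a conflict graph that is a disjoint union of cliques, such that:*

*(a) if the formula is satisfiable, the slabs can be partitioned into $m$ consistent independent sets;*

*(b) otherwise, every partition into consistent independent sets has at least $d^2Q$ parts.*

**Proof** Take the hypergraph above with $c=d^{d^2Q}$. Identify the axes and the $d$ colors with $\mathbb Z_d$. For each hyperedge $e$, vertex $v\in e$ and axis $i$, create a slab $(e,v,i)$ with label $v$ and axis $i$. For each pair $(e,i)$, the $dQ$ slabs $(e,v,i)$ form a clique.

In case (a), let $\kappa$ be the promised coloring. Each color occurs at most $dQ-(d-1)(Q-1)=Q+d-1$ times in a hyperedge. Put $(e,v,i)$ in the part indexed by $(i-\kappa(v),a)$, where $v$ is the $a$th vertex of its color in $e$. Slabs of one clique go to different parts. In part $(g,a)$, label $v$ can occur only with axis $g+\kappa(v)$, so the part is consistent.

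In case (b), suppose there are fewer than $d^2Q$ parts. Color each vertex $v$ by the function that maps a part to the axis of label $v$ in that part, or to 0 if the label is absent. At most $c$ colors are used, so all vertices of some hyperedge $e$ get the same function $\pi$. For every $i$, the clique of $(e,i)$ occupies $dQ$ different parts, all in $\pi^{-1}(i)$. This gives $d^2Q$ parts, a contradiction. □

We call this set of slabs the *gadget*. Lemmas 4 and 5 already show, without SSEH, that the ratio $d-\varepsilon$ is NP-hard to achieve when the conflict graph is a disjoint union of cliques.

### 4.2 Layered graphs

A *layered graph* has layers $V_1,\dots,V_L$ of $N$ vertices each. Every edge is directed from a layer to the next one.

**Lemma 6** *Assume SSEH. For all integers $L,m\ge2$ and all $\eta\in(0,1/2)$, a 3-SAT formula can be transformed in polynomial time into a layered graph with $L$ layers, where $m$ divides $N$, such that:*

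*(a) if the formula is satisfiable, each layer splits into blocks $0,\dots,m-1$ of size $N/m$, and every edge that leaves a block $a$ enters a block of index at least $a-1$;*

*(b) otherwise, any two subsets of consecutive layers, each of size at least $\eta N$, are joined by an edge.*

The proof is in Appendix A. Replacing every vertex by the same number of twins preserves both cases, so we may take $N$ larger than any given constant.

In case (b), a set of at least $\eta N$ vertices in a layer has more than $(1-\eta)N\ge\eta N$ neighbors in the next layer. By induction we get the following property.

> $(*)$ From any set of at least $\eta N$ vertices in one layer, more than $(1-\eta)N$ vertices of each later layer can be reached.

### 4.3 The reduction

Fix $\delta>0$ and a small $\varepsilon>0$. Choose boxes $b_1,\dots,b_r$ of total weight $W>H_d-\varepsilon$ that fit in a cube of side $1-\gamma$, for some rational $0<\gamma\le\min\{\delta,1/2\}$. This is possible because a sufficiently small decrease of $x$ does not change $h(x)$. Let $i_t$ be an axis with $w(b_t)=w_{i_t}(b_t)$.

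Next choose a large $Q$, and set
$$m=d(Q+d-1),\qquad L=m(r+1),\qquad M_0=m^2(W+d),\qquad\eta=\frac{\varepsilon}{M_0+2}.$$
Apply Lemmas 5 and 6 to the same formula, with $N\ge m/\delta$. Divide the layers into $m$ consecutive *phases* of $r+1$ layers each.

- For $t\le r$, the $t$th layer of each phase is a *slice layer of type $t$*. Each of its vertices holds one box, called a *slice*. It is obtained from $b_t$ by multiplying side $i_t$ by $m/N$.
- The last layer of each phase is a *gadget layer*. Each of its vertices holds its own copy of the gadget. Different copies use disjoint sets of labels.

Apply Lemma 4 to all the slabs together. Every box is then $\delta$-skewed.

Two boxes at different vertices conflict if one vertex can be reached from the other. Two boxes at the same vertex conflict if they belong to the same clique of the gadget. Reachability, together with a linear order on each clique, is a partial order on the boxes. The conflict graph is its comparability graph.

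**Lemma 7** *If the formula is satisfiable, then $\mathrm{OPT}\le m(m+2r+2)$.*

**Proof** Number the bins from 0. Let $p_j=1$ if $V_j$ is a slice layer, and $p_j=m$ if it is a gadget layer. Define offsets by $o_1=0$ and $o_{j+1}=o_j+p_j+1$. A vertex in block $a$ of $V_j$ uses the $p_j$ consecutive bins that start at $o_j+a$. A gadget is distributed over its $m$ bins as in Lemma 5(a).

A successor of this vertex starts no earlier than bin $o_{j+1}+a-1=o_j+a+p_j$. Hence vertices joined by a path use disjoint bins, and every bin is an independent set.

The offset increases by $m+2r+1$ in each phase, so slice layers of the same type use disjoint bins. A bin thus receives at most one block of slices of each type. The $N/m$ slices in a block of type $t$ stack up to exactly $b_t$, so all slices in the bin fit in a cube of side $1-\gamma$. The slabs in the bin are consistent, and Lemma 4(c) completes the packing.

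At most $o_{L+1}+m=m(m+2r+2)$ bins are used. □

**Lemma 8** *If the formula is unsatisfiable, then $\mathrm{OPT}\ge m\bigl((1-\varepsilon)mW+d^2Q\bigr)$.*

**Proof** The claimed bound is at most $M_0$, so consider a packing with $M\le M_0$ bins. A bin is *heavy* for a layer if it contains boxes from at least $\eta N$ vertices of that layer. By $(*)$, no bin is heavy for two layers. Call a bin a *slice bin* if it is heavy for a slice layer.

We first count the slice bins. A bin holds at most $\prod_j\lfloor1/s_j\rfloor$ copies of a box $s$. To see this, write each copy as $\prod_j(a_j,a_j+s_j]$. These sets are disjoint, and each contains a point of $(s_1\mathbb Z\times\dots\times s_d\mathbb Z)\cap(0,1]^d$. In particular, a bin holds at most $N/(m\,w(b_t))$ slices of type $t$.

Fix a slice layer of type $t$. The bins that are not heavy for it contain at most $M\eta N\le\varepsilon N$ of its slices. Hence at least $(1-\varepsilon)m\,w(b_t)$ bins are heavy for it. Summing over the types and the phases gives at least $(1-\varepsilon)m^2W$ slice bins.

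We now count the other bins. Call a vertex of a gadget layer *clean* if none of its slabs lies in a slice bin. A slice bin is not heavy for any gadget layer, so each gadget layer has at least $(1-M\eta)N$ clean vertices.

Let $R_1$ be the set of clean vertices in the first gadget layer. Let $R_{a+1}$ be the set of clean vertices in the $(a+1)$st gadget layer that can be reached from $R_a$. By $(*)$ and induction,
$$|R_a|\ge(1-M\eta-\eta)N\ge\eta N\qquad\text{for }1\le a\le m.$$
So some directed path visits a clean vertex in each of the $m$ gadget layers.

The gadgets at these vertices conflict completely with each other, and therefore use disjoint sets of bins. None of these bins is a slice bin. By Lemmas 4(b) and 5(b), each gadget uses at least $d^2Q$ bins. This gives $md^2Q$ further bins. □

**Proof of Theorem 2** The ratio between the bounds of Lemmas 8 and 7 is
$$\frac{(1-\varepsilon)mW+d^2Q}{m+2r+2}.$$
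Since $r$ was fixed before $Q$, this tends to $(1-\varepsilon)W+d$ as $Q\to\infty$. It can therefore be made arbitrarily close to $H_d+d$. Every instance contains a clique of size $dQ$, so OPT grows with $Q$, and the gap applies to the asymptotic ratio. □

### 4.4 Vector packing

The same reduction applies to vector packing. Here the items are vectors in $[0,1]^d$, and a set fits if its sum is at most 1 in every coordinate. Without conflicts, the ratio $O(\log d)$ is achievable for fixed $d$ [1].

**Theorem 3** *For fixed $d\ge2$, vector packing with a perfect conflict graph can be approximated within $d+3+\ln(d^2+d)$. If all coordinates are at most $\delta<1$, it can be approximated within $d/(1-\delta)+1$. Assuming SSEH, for all $\varepsilon,\delta>0$ the asymptotic ratio $d+1-\varepsilon$ is NP-hard to achieve, even if all coordinates are at most $\delta$.*

**Proof** Let the size of a vector be its largest coordinate. The total size is at most $d\cdot\mathrm{OPT}$. For vectors of size at most $\delta$, color optimally and pack each color by Next Fit on the sizes. This uses at most $(d/(1-\delta)+1)\,\mathrm{OPT}$ bins.

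For general inputs, take $\delta=1/(d+1)$. A bin holds at most $d^2+d$ vectors of larger size, so greedy set cover packs these in at most $(1+\ln(d^2+d))\,\mathrm{OPT}$ bins.

For hardness, use Section 4.3 with $r=W=d$. Let a slice of type $t$ be $m/N$ times the $t$th unit vector, and let the gadget be a clique of $m$ zero vectors. A bin holds at most $N/m$ slices of one type, and a gadget needs exactly $m$ bins. The proofs of Lemmas 7 and 8 now give the bounds $m(m+2d+2)$ and $m^2((1-\varepsilon)d+1)$. Let $m\to\infty$ and $\varepsilon\to0$. □

## 5 Conclusion

Under SSEH and $P\ne NP$, coloring first and packing second is an optimal strategy for skewed boxes with perfect conflict graphs, in the limit $\delta\to0$. With a greedy preprocessing phase, it is optimal for all boxes up to a factor that tends to 1 with the dimension.

We do not know whether $\rho_2=4$, and we have no closed form for $H_d$ when $d\ge3$. Our reduction needs boxes that are thin in different directions, so it does not determine the threshold for the square packing problem of [9].

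## A Proof of Lemma 6

We view a weighted graph on a vertex set $U$ as a symmetric distribution on pairs $(u,v)$, with marginal $\mu$. Write $\partial(S)=\Pr[u\in S,\ v\notin S]$.

**Theorem 4 (Raghavendra, Steurer and Tulsiani [21])** *Assume SSEH. There is an absolute constant $c>0$ such that for all sufficiently small $\varphi>0$ and all $\gamma>0$, it is NP-hard to distinguish the following cases.*

*(Y) Some set $S$ has $\mu(S)=1/2$ and $\partial(S)\le\varphi$.*

*(N) Every set $S$ has $\partial(S)\ge c\sqrt\varphi\,\min\{\mu(S),1-\mu(S)\}-\gamma$.*

This is the case of two parts in their main theorem. They state (N) in terms of the Gaussian noise graph, in which every set of measure at most $1/2$ has expansion $\Omega(\sqrt\varphi)$.

**The construction.** We take $\varphi$ sufficiently small in terms of $L$, $m$ and $\eta$, and set
$$\lambda=\frac{c\sqrt\varphi}8\le\frac1{20},\qquad R=\lceil\varphi^{-3/2}\rceil,\qquad\gamma=\frac1R,\qquad J=\Bigl\lceil\frac{2+2\ln(2/\eta)}\lambda\Bigr\rceil.$$
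As $\varphi\to0$, both $\varphi\sqrt R$ and $J/\sqrt R$ tend to 0.

Let $\Omega_j=U^{2^j}$. An element of $\Omega_{j+1}$ is a pair of elements of $\Omega_j$, which we call its *halves*. For $u\in U$ we define a distribution $\nu_j^u$ on $\Omega_j$. The distribution $\nu_0^u$ is concentrated on $u$. To sample from $\nu_{j+1}^u$, draw an edge $(u,v)$ conditioned on $u$. Then draw $\tau\sim\nu_j^u$ and $\tau'\sim\nu_j^v$ independently, and output $(\tau,\tau')$.

Let $\mu_j$ be the average of $\nu_j^u$ over $u\sim\mu$. Both halves of a sample from $\mu_{j+1}$ have distribution $\mu_j$.

The layers are $\Omega_{L-1}^R,\dots,\Omega_0^R$, in this order, with the product measures $\mu_j^R$. There is an edge from $x\in\Omega_{j+1}^R$ to $y\in\Omega_j^R$ if $y_i$ is a half of $x_i$ for all but at most $J$ indices $i$. The graph has polynomial size.

To remove the weights, let $\xi=\min\{\eta/2,1/(4m)\}$. Let $N$ be the least multiple of $m$ that is at least $|\Omega_{L-1}^R|/\xi$. Replace each vertex of measure $p$ by $\lfloor pN\rfloor$ or $\lceil pN\rceil$ twins, so that every layer has exactly $N$ vertices. This changes the measure of any set by at most $\xi$.

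**Case (Y).** Let $F(x)$ be the number of indices $i$ for which all entries of $x_i$ lie in $S$. Along every edge from $x$ to $y$ we have $F(y)\ge F(x)-J$.

A sample from $\mu_j$ is generated from a starting vertex with distribution $\mu$ and from $2^j-1$ edges. Each of these edges leaves $S$ with probability at most $\varphi$. So on every layer, $F$ is binomial with $R$ trials and success probability in $[\frac12-2^L\varphi,\frac12]$. By the Berry–Esseen theorem and $\varphi\sqrt R\to0$, the distribution function of $(2F-R)/\sqrt R$ converges to the standard normal one as $\varphi\to0$. The convergence is uniform over all arguments, layers and instances. Since also $J/\sqrt R\to0$, for small $\varphi$ we have
$$\Pr_{\mu_{j+1}^R}[F\le t]-\Pr_{\mu_j^R}[F<t-J]<\frac1{2m}\qquad\text{for all }t\text{ and }j. \tag{2}$$

Sort each unweighted layer by increasing $F$, and cut it into $m$ equal blocks. Suppose an edge goes from $x$ in block $a$ to $y$ in a block of index at most $a-2$, and let $t=F(x)$. At least a fraction $a/m$ of the layer of $x$ has $F\le t$. Since $F(y)\ge t-J$, at most a fraction $(a-1)/m$ of the layer of $y$ has $F<t-J$. The left hand side of (2) is then at least $1/m-2\xi\ge1/(2m)$, a contradiction. This proves part (a).

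**Case (N).** We prove an inequality for one coordinate and extend it to products. This is Maurey's method [19]; see [3] for its use with Poincaré inequalities. For $x\in\Omega_{j+1}$ and $y\in\Omega_j$, let $\operatorname{cost}(x,y)$ be 0 if $y$ is a half of $x$, and $\lambda$ otherwise.

**Claim 1** *Let $f:\Omega_{j+1}\to[-\infty,\infty)$ and $g:\Omega_j\to[-\infty,\infty)$ satisfy $f(x)+g(y)\le\operatorname{cost}(x,y)$ for all $x,y$. Then $\mathbb Ee^f\cdot\mathbb Ee^g\le e^\gamma$.*

**Proof** We may assume that $\max g$ is finite. Replace $g$ by $\max\{g,\max g-\lambda\}$, which can only increase $\mathbb Ee^g$. Now $g$ takes values in an interval of length $\lambda$. Let $G(\tau,\tau')=\max\{g(\tau),g(\tau')\}$. Since $f\le\lambda-\max g$, the inequality $f\le-G$ still holds after the replacement.

For a random variable $Z$, write $D(Z)=\mathbb E|Z-\mathbb EZ|$. We use two facts. First, $D(Z)\le2\,\mathbb E|Z-a|$ for every constant $a$. Second, if $Z$ takes values in an interval of length $\lambda\le1$, then $\ln\mathbb Ee^Z\le\mathbb EZ+\lambda D(Z)$. The second fact follows from $e^z\le1+z+z^2$ for $|z|\le1$.

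Sample $u,v,\tau,\tau'$ as in the definition of $\mu_{j+1}$, and put
$$\Delta=\mathbb EG-\mathbb Eg=\tfrac12\mathbb E|g(\tau)-g(\tau')|.$$
Since $\mathbb E|G-g(\tau)|=\Delta$, we have $D(G)\le D(g)+2\Delta$.

Let $\bar g(u)$ be the mean of $g$ under $\nu_j^u$. Apply the first fact conditionally on $u,v,\tau'$, with $a=g(\tau')$. This gives $\mathbb E|g(\tau)-\bar g(u)|\le4\Delta$, and so $D(g)\le4\Delta+D(\bar g)$.

Next apply (N) to the sets $S_t=\{u:\bar g(u)>t\}$, and integrate $t$ from $\min\bar g$ to $\max\bar g$. The integral of $\min\{\mu(S_t),1-\mu(S_t)\}$ is the mean distance of $\bar g$ from its median, which is at least $D(\bar g)/2$. Using Jensen's inequality in the first step, we obtain
$$2\Delta\ge\mathbb E|\bar g(u)-\bar g(v)|=2\int\partial(S_t)\,dt\ge8\lambda D(\bar g)-2\gamma\lambda.$$

Combining these bounds with the second fact,
$$\begin{aligned}\ln\mathbb Ee^{-G}+\ln\mathbb Ee^g&\le-\Delta+\lambda\bigl(D(G)+D(g)\bigr)\\&\le-\Delta+10\lambda\Delta+2\lambda D(\bar g)\\&\le-\Delta+\frac\Delta2+\frac{\Delta+\gamma\lambda}2\le\gamma.\qquad\square\end{aligned}$$

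We claim that if functions on the $n$-fold products satisfy $f(x)+g(y)\le\sum_{i\le n}\operatorname{cost}(x_i,y_i)$, then $\mathbb Ee^f\cdot\mathbb Ee^g\le e^{n\gamma}$. We use induction on $n$. Let $f_1(x_1)$ and $g_1(y_1)$ be the logarithms of the means of $e^f$ and $e^g$ over the other coordinates. The induction hypothesis gives
$$f_1(x_1)+g_1(y_1)\le\operatorname{cost}(x_1,y_1)+(n-1)\gamma.$$
Claim 1, applied to $f_1-(n-1)\gamma$ and $g_1$, completes the step.

Finally, suppose that two sets of at least $\eta N$ vertices in consecutive layers are not joined by an edge. They come from sets $A\subseteq\Omega_{j+1}^R$ and $B\subseteq\Omega_j^R$, each of measure at least $\eta-\xi\ge\eta/2$. Every pair in $A\times B$ has total cost more than $\lambda J$.

Let $f=\lambda J$ on $A$ and $g=0$ on $B$, and let both be $-\infty$ elsewhere. The product inequality gives $(\eta/2)^2e^{\lambda J}\le e^{R\gamma}=e$. By the choice of $J$, the left hand side is at least $e^2$. This contradiction proves part (b). □
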